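# Gain Limits of a Feedback-linearization-based Controller with Saturation: A Tilt Vehicle on a Circular Reference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen, Ma and Tsuchiya [1] studied a tilt vehicle whose thrust commands are clipped at zero, and proposed extending their stability proof to a circular reference and to wider gains. We show how far this extension can go. Let the vehicle face the center of a circle with angular velocity $\Omega$, and let both axes use the derivative gain $K_1$ and the proportional gain $K_2$. If $K_2+K_1\Omega/\sqrt3>\Omega^2$, a half-space of initial errors diverges exponentially. Otherwise, provided that the nominal poles are real, the zero error is globally asymptotically stable. The best nominal decay rate of a globally stable design in this class is therefore exactly $\Omega/\sqrt3$. On sufficiently slow circles, even the vehicle released from rest on the reference diverges. Divergent trajectories also exist for every stabilizing linear controller with positive definite static compliance, on every feasible closed reference traversed slowly enough.

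**Keywords**
Feedback linearization, Saturation, Gait plan, Lyapunov, Instability

## 1. Introduction

[2] introduced a planar tilt vehicle and simulated it on a circle, starting from rest. The thrusts saturated, and the stability of that loop was left open. [1] then treated a straight reference with a penguin-inspired gait. It obtained bounded errors under saturation for one set of gains and zero initial error, with several steps verified by plots. Both studies are collected in [3]. The last paragraph of [1] proposes two extensions: a circular reference, and a wider range of control parameters. We know of no published stability analysis of the saturated loop on the circle.

One might expect all positive PD gains to work, as they do for a saturated scalar double integrator [4]. For integrator chains, linear feedback first fails in order three [4,5]. On a circle, however, the thrust constraint rotates. Seen from the vehicle, the plant is a complex double integrator. [6] proved that a globally stabilizing linear feedback exists for this plant with one input and a symmetric saturation. That averaging argument does not determine the admissible gains, and it does not concern two one-sided thrusts.

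In this research, we prove three results.

- For equal PD gains on both axes, Proposition 1 gives a necessary condition for global stability on the circle. The condition is also sufficient when the nominal poles are real, including the case of equality.
- For any such positive gains, Proposition 2 shows that the initial condition used in [2] diverges once the circle is slow enough.
- Proposition 3 extends the existence of divergent trajectories to classes of linear controllers with anti-windup, and to other slow closed references. The gains of [1] fail on every circle with $0<\Omega\le\sqrt6$.

The stability proof uses a Popov term and the Kalman–Yakubovich–Popov (KYP) lemma [7]. It also uses the sign of a product of two clipped signals, an idea taken from the analysis of ReLU feedback systems [8,9]. The instability proofs use linear Chetaev functions, in the spirit of the adjoint obstruction to controllability with positive inputs [10]. No step depends on simulation.

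Sections 2 and 3 recall the vehicle and the gait. Section 4 gives the controller and the gain limit. Sections 5 and 6 prove its two directions. Section 7 treats the start from rest, and Section 8 treats other controllers and references. Section 9 concludes.

## 2. Dynamics of the Tilt Vehicle

We identify the plane with $\mathbf C$ and write $X\cdot Y$ for the Euclidean inner product. The position $p$ of the vehicle in [1,2] obeys Equation (1).

$$\ddot p=e^{i\Lambda}(f_1d_1+f_2d_2),\qquad d_1=e^{-i\pi/6},\quad d_2=e^{i\pi/6}\tag{1}$$

Here $\Lambda$ is the yaw angle, and $f_j\ge0$ is the thrust per unit mass of one propeller. Our numbering of the propellers is opposite to that of [1].

Each $X\in\mathbf C$ has real coordinates $X_1,X_2$, defined by $X=X_1d_1+X_2d_2$. They can be read from Equation (2).

$$(e^{i\varphi})_1=\tfrac{2}{\sqrt3}\sin\left(\tfrac\pi6-\varphi\right),\qquad (e^{i\varphi})_2=\tfrac{2}{\sqrt3}\sin\left(\tfrac\pi6+\varphi\right)\tag{2}$$

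In particular, $i=d_2-d_1$ and $1=a(d_1+d_2)$, where $a=1/\sqrt3$.

The attainable accelerations form the cone $C(t)$ with axis $e^{i\Lambda(t)}$ and half-angle $\pi/6$. Its dual cone $C^*(t)$ has the same axis and half-angle $\pi/3$.

## 3. Reference and Gait Plan

We adopt the circular reference and the center-facing gait of [2].

$$p_r=-Re^{i\Omega t},\qquad \Lambda=\Omega t,\qquad R,\Omega>0\tag{3}$$

The reference acceleration lies on the axis of $C(t)$. Hence exact tracking is possible, and small errors cause no saturation. The question is what happens to larger errors.

## 4. Control with Saturation

### 4.1. Control Law

Write the desired acceleration as $\ddot p_d=e^{i\Lambda}(c_1d_1+c_2d_2)$. The control law of [1] applies the thrusts $f_j$ in (4). We denote the clipped parts by $g_j$.

$$f_j=\max(c_j,0),\qquad g_j=\max(-c_j,0)\tag{4}$$

Thus,

$$\ddot p\in C(t),\qquad Q:=\ddot p-\ddot p_d=e^{i\Lambda}(g_1d_1+g_2d_2)\in C(t).\tag{5}$$

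Let $E=p-p_r$. Until Section 8, the desired acceleration is given by the PD controller (6).

$$\ddot p_d=\ddot p_r-K_1\dot E-K_2E,\qquad K_1,K_2>0\tag{6}$$

We call the roots of $s^2+K_1s+K_2$ the nominal poles.

### 4.2. Error Dynamics

Let a prime denote differentiation in $\tau=\Omega t$. Measure $f_j$ and $g_j$ in units of $R\Omega^2$, and define

$$\xi=\frac{e^{-i\tau}E}{R},\qquad v=\frac{e^{-i\tau}\dot E}{R\Omega},\qquad k_1=\frac{K_1}{\Omega},\qquad k_2=\frac{K_2}{\Omega^2}.$$

With $g=g_1d_1+g_2d_2$, the closed loop becomes (7), (8).

$$\xi'=v-i\xi,\qquad v'=w-iv,\qquad w=u+g,\qquad u=-k_1v-k_2\xi\tag{7}$$

$$g_j=\max(-a-u_j,0),\qquad f_j=a+w_j\ge0,\qquad f_jg_j=0\tag{8}$$

This system is autonomous and globally Lipschitz. In the real state $z=(\xi_1,\xi_2,v_1,v_2)$, Equation (7) reads $z'=Az+Bg$. The matrix $A$ is Hurwitz, and $(A,B)$ is controllable. We also use the sensitivity function

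$$S(s)=\frac{s^2}{s^2+k_1s+k_2}.$$

### 4.3. Gain Limit

Consider the condition in (9).

$$K_2+\frac{\Omega}{\sqrt3}K_1\le\Omega^2\tag{9}$$

**Proposition 1**

Apply the controller (4), (6) to the reference and gait (3).

(a) If (9) fails, then there are $\mu>0$ and an open half-space of initial errors $(E,\dot E)$ from which $|E|+|\dot E|$ grows at least like $e^{\mu\Omega t}$.

(b) If (9) holds and $K_1^2\ge4K_2$, then the zero error is globally asymptotically stable. On each trajectory, the saturation ends after a finite time.

**Inference 1 (Best Decay Rate)**

Let $-\rho$ be the largest real part of a nominal pole. Among all controllers (6) that keep every error trajectory bounded, the maximum of $\rho$ is $\Omega/\sqrt3$.

**Proof**

For real or complex poles, $K_1\ge2\rho$ and $K_2\ge\rho^2$. Proposition 1(a) gives $\rho^2+2\rho\Omega/\sqrt3\le\Omega^2$, so $\rho\le\Omega/\sqrt3$. By Proposition 1(b), the gains $K_1=2\Omega/\sqrt3$, $K_2=\Omega^2/3$ attain this value. ∎

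## 5. Proof of Proposition 1(a)

**Lemma 1 (Escape Function)**

Suppose that $\zeta=\mu+i$, $\mu>0$, satisfies $\arg S(\zeta)=\pi/3$. Define

$$Z=\frac{(k_1\zeta+k_2)v+k_2\zeta\xi}{\zeta^2+k_1\zeta+k_2},\qquad W=Z_1-\frac a\mu.\tag{10}$$

Then every trajectory satisfies

$$W'=\mu W+f_1+|S(\zeta)|\,g_2\ \ge\ \mu W.\tag{11}$$

**Proof**

Substituting (7) and $g=w+k_1v+k_2\xi$ yields $Z'=\mu Z+w-S(\zeta)g$. Since $e^{i\pi/3}d_1=d_2$ and $e^{i\pi/3}d_2=d_2-d_1$, the first coordinate of $S(\zeta)g$ is $-|S(\zeta)|g_2$. The first coordinate of $w$ is $f_1-a$. ∎

**Main Proof**

For $\mu\ge0$, the number $1/S(\zeta)=1+k_1/\zeta+k_2/\zeta^2$ has a negative imaginary part. So $\arg S(\mu+i)$ is continuous, lies in $(0,\pi)$, and tends to $0$ as $\mu\to\infty$.

At $\mu=0$, we have $1/S(i)=1-k_2-ik_1$. Hence $\arg S(i)>\pi/3$ exactly when (9) fails. In that case, some $\mu>0$ meets the condition of Lemma 1. The function $W$ is affine and nonconstant in $z$. On the half-space $W(0)>0$, Equation (11) gives $W(\tau)\ge W(0)e^{\mu\tau}$. ∎

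**Remark 1**

The assumption $K_1^2\ge4K_2$ cannot simply be deleted from Proposition 1(b). The gains $k_1=0.04$, $k_2=0.96$ satisfy (9). However, $1/S(0.1+i)\approx0.072-0.228i$, so $\arg S(0.1+i)>\pi/3$. Lemma 1 then applies with some $\mu>0.1$.

## 6. Proof of Proposition 1(b)

Write $b=k_2$, $\gamma=1-b$ and $U=k_1^2-4b$. The assumptions give $\gamma>0$ and $4b\le k_1^2\le3\gamma^2$. Therefore,

$$0<b\le\tfrac13,\qquad 0\le U\le3-10b+3b^2.\tag{12}$$

Define the quadratic form in (13), where $u'$ is the linear function of $(z,g)$ given by (7).

$$\sigma(z,g)=m_1w_1g_1+m_2w_2g_2+\frac{\sqrt3}{2}\left(u_2'g_2-u_1'g_1\right)-g_1g_2\tag{13}$$

The weights are $m_1=\gamma-k_1/\sqrt3$ and $m_2=\gamma+k_1/\sqrt3$. Notice that (9) is exactly the condition $m_1\ge0$.

We first show that $\sigma$ is nonnegative in the frequency domain. This reduces to a polynomial inequality.

**Lemma 2 (Polynomial Inequality)**

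For real $\omega$, put $\alpha=1+\omega$, $\beta=1-\omega$ and $x=\alpha\beta=1-\omega^2$. Define

$$H(\nu)=(5-4b)\nu^4+(U-2b+4b^2)\nu^2+b^2,$$

$$Y=(4-2b)x^2-2b^2x-6b\gamma-ik_1x(x+3-4b).$$

If (12) holds, then there is $\varepsilon_0>0$ such that, for all $\omega$,

$$\Phi:=H(\alpha)H(\beta)-|Y|^2\ \ge\ \varepsilon_0\,\omega^2(1+\omega^2)^3.\tag{14}$$

Further, $H(\nu)>0$ for all real $\nu$.

**Proof**

Using $\alpha^2+\beta^2=4-2x$, we obtain $\Phi=\sum_{j=0}^4\phi_jx^j$, where

$$\begin{aligned}
\phi_4&=9-28b+12b^2-U,\\
\phi_3&=-16\gamma U-4b-8b^2+24b^3,\\
\phi_2&=U^2+(11+4b-8b^2)U-28b+150b^2-128b^3+12b^4,\\
\phi_1&=-b^2(80+2U-44b-16b^2),\\
\phi_0&=b^2(44+4U-19b^2).
\end{aligned}\tag{15}$$

1° When $x\le0$

By (12), $\phi_3<0$ and $\phi_1<0$, so the odd terms are nonnegative. Also,

$$\phi_4\ge6(1-3b)+9b^2>6(1-3b)^2,\qquad \phi_2\ge-28b(1-3b),\qquad \phi_0\ge41b^2.$$

With $y=(1-3b)x^2$, this gives $\Phi\ge6y^2-28by+41b^2$. The right side is positive because $28^2<4\cdot6\cdot41$.

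2° When $0\le x\le1$

Comparing coefficients with (15) verifies the identity

$$\Phi=\left[5b+Ux-(3-5b+3b^2)x^2\right]^2+(1-x)\left[U\Psi_1+2bx^2(1-x)+b^2\Psi_2\right],\tag{16}$$

where

$$\Psi_1=4b^2-(10b-2b^2)x+(11-6b-6b^2)x^2+x^3,$$

$$\Psi_2=19-61x+39x^2+31x^3+b(44x-54x^2-30x^3)-b^2(19+3x-9x^2-9x^3).$$

First, $\Psi_1\ge4b^2-10bx+8x^2>0$. Second, $\Psi_2$ is concave in $b$, so it suffices to check $b=0$ and $b=1/3$. Using $x^3\ge x^2-x/4$, we find

$$\Psi_2\big|_{b=0}\ge19-68.75x+70x^2,$$

$$9\Psi_2\big|_{b=1/3}=152-420x+198x^2+198x^3\ge152-469.5x+396x^2.$$

Both quadratics have negative discriminants. Thus $\Psi_2$ has a positive minimum, and $\Phi\ge(b^2\min\Psi_2)\,\omega^2$ in this case.

Cases 1° and 2°, together with $\phi_4>0$, prove (14). By (14), $H$ has no real zero except possibly at $1$. Since $H(1)=5\gamma^2+k_1^2>0$, it is positive everywhere. ∎

**Lemma 3 (Dissipation Inequality)**

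There are a real symmetric matrix $M$ and $\varepsilon>0$ such that, for all $z\in\mathbf R^4$ and $g\in\mathbf R^2$,

$$2z^TM(Az+Bg)\le\sigma(z,g)-\varepsilon|Az+Bg|^2.\tag{17}$$

**Proof**

We use the KYP lemma in the following form [7]. Let $(A,B)$ be controllable, and let $A$ have no eigenvalue on the imaginary axis. Let $\pi(z,g)$ be a real quadratic form whose Hermitian extension is nonnegative whenever $i\omega z=Az+Bg$, $\omega\in\mathbf R$. Then $2z^TM(Az+Bg)\le\pi(z,g)$ for some real symmetric $M$.

Accordingly, take $(g_1,g_2)\in\mathbf C^2$ and $z=(i\omega I-A)^{-1}Bg$. Put

$$g_+=d_1g_1+d_2g_2,\qquad g_-=d_2g_1+d_1g_2,$$

and define $w_\pm$ in the same way. Equation (7) and its conjugate give $w_\pm=S_\pm g_\pm$, where $S_\pm=S(i\omega\pm i)$. The inverse change of variables is

$$i\sqrt3\,g_1=d_2g_--d_1g_+,\qquad i\sqrt3\,g_2=d_2g_+-d_1g_-.$$

With $h=g_+\bar g_-$, it follows that

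$$\begin{aligned}
3(w_1\bar g_1+w_2\bar g_2)&=2S_+|g_+|^2+2S_-|g_-|^2-S_+h-S_-\bar h,\\
3(w_2\bar g_2-w_1\bar g_1)&=-i\sqrt3\,(S_+h-S_-\bar h),\\
3\operatorname{Re}(g_1\bar g_2)&=-\tfrac12(|g_+|^2+|g_-|^2)+2\operatorname{Re}h.
\end{aligned}$$

Moreover, $\operatorname{Re}(u_j'\bar g_j)=\operatorname{Re}(i\omega w_j\bar g_j)$. Substituting these into (13) yields

$$3\sigma=\left(2\gamma\operatorname{Re}S_++\tfrac12\right)|g_+|^2+\left(2\gamma\operatorname{Re}S_-+\tfrac12\right)|g_-|^2-\operatorname{Re}(Xh),\tag{18}$$

$$X=S_+\left(\gamma+ik_1-\tfrac32\omega\right)+\bar S_-\left(\gamma+ik_1+\tfrac32\omega\right)+2.$$

Let $P(\nu)=\nu^2-ik_1\nu-b$. Then $S_+=\alpha^2/P(\alpha)$ and $\bar S_-=\beta^2/P(\beta)$. The two diagonal coefficients in (18) equal $H(\alpha)/(2|P(\alpha)|^2)$ and $H(\beta)/(2|P(\beta)|^2)$. Also,

$$\begin{aligned}
\alpha^2P(\beta)+\beta^2P(\alpha)&=2x^2+2bx-4b-2ik_1x,\\
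\omega\left(\beta^2P(\alpha)-\alpha^2P(\beta)\right)&=2(1-x)(2b+ik_1x),\\
P(\alpha)P(\beta)&=x^2+(2b-k_1^2)x-4b+b^2-2ik_1(x-b).
\end{aligned}$$

Adding these with the weights $\gamma+ik_1$, $3/2$ and $2$ gives $XP(\alpha)P(\beta)=Y$.

Hence the Hermitian form (18) has bounded positive diagonal entries and determinant $\Phi/(4|P(\alpha)P(\beta)|^2)$. By Lemma 2, its smallest eigenvalue is at least a positive constant times $\omega^2/(1+\omega^2)$.

On the other hand, $|Az+Bg|^2=\omega^2|z|^2$ is at most a constant times $|g|^2\omega^2/(1+\omega^2)$. So the KYP lemma applies to $\sigma-\varepsilon|Az+Bg|^2$ for a small $\varepsilon>0$. ∎

**Lemma 4 (Static Response)**

There are constants $n_{jl}$, with $n_{11},n_{21},n_{22}\ge0$, such that (7) implies

$$w_j=n_{j1}g_1+n_{j2}g_2+O(|z'|),\qquad j=1,2.\tag{19}$$

**Proof**

If $z'=0$, then (7) gives $w=S(i)g$. In general, $z=A^{-1}(z'-Bg)$, so $w-S(i)g$ is linear in $z'$. Thus $n_{jl}=(S(i)d_l)_j$. Condition (9) means $0<\arg S(i)\le\pi/3$, and the signs follow from (2). ∎

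**Lyapunov Candidate**

With $g_j$ given by (8), define

$$\mathscr L=z^TMz+\frac{\sqrt3}{4}\left(g_2^2-g_1^2\right).\tag{20}$$

The last term is negative, so the sign of $\mathscr L$ requires a proof.

**Lemma 5**

$\mathscr L\ge0$ for all $z$.

**Proof**

For $0\le\kappa\le1$, put $V_\kappa=z^TMz-\frac{\sqrt3}{4}\kappa u_1^2$. Consider (7) with the linear feedback $g_1=-\kappa u_1$, $g_2=0$. Along this auxiliary system, (17) gives

$$V_\kappa'\le-m_1\kappa(1-\kappa)u_1^2-\varepsilon|z'|^2\le-\varepsilon|z'|^2.\tag{21}$$

Let $\kappa<1$, and let $z$ lie in the kernel of the matrix of $V_\kappa$. The left side of (21) vanishes there, so $z'=0$. Lemma 4 gives $(1-\kappa)u_1=-\kappa n_{11}u_1$. Therefore $u_1=0$, $g=0$, $Az=0$, and finally $z=0$. Thus $V_\kappa$ is nonsingular for every $\kappa<1$.

Since $A$ is Hurwitz, (21) gives $V_0\ge0$. By continuity of the eigenvalues, $V_\kappa$ is positive definite for $\kappa<1$, and $V_1\ge0$. The actual $g_1$ in (8) satisfies $0\le g_1\le|u_1|$, so $\mathscr L\ge V_1\ge0$. ∎

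**Main Proof**

Along the actual closed loop, (8) gives $w_jg_j=-ag_j$ and $(g_j^2)'=-2g_ju_j'$. Substituting these into (17) yields

$$\mathscr L'\le-a(m_1g_1+m_2g_2)-g_1g_2-\varepsilon|z'|^2\le-\varepsilon|z'|^2.\tag{22}$$

By Lemma 5, $|z'|^2$ is integrable on $[0,\infty)$. The vector field has a global Lipschitz constant $L$, so $|z''|\le L|z'|$ almost everywhere. Hence $|z'|^2$ also has an integrable derivative, and $z'\to0$.

Lemma 4 now gives $f_2=a+w_2\ge a-o(1)$. So $f_2>0$, and therefore $g_2=0$, at all large times. Applying Lemma 4 again gives $f_1\ge a-o(1)$, so $g_1=0$ at all large times as well.

From then on, $z'=Az$ and $z\to0$. The loop also equals $z'=Az$ near the origin, which gives Lyapunov stability. ∎

**Remark 2**

The term $-g_1g_2$ in (13) is essential to this proof. Without it, a diagonal coefficient of (18) would be $2\gamma\operatorname{Re}S(i\beta)$, which is negative for $0<\beta^2<k_2$.

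## 7. Start from Rest

The half-space in Proposition 1(a) might seem far from any practical initial condition. We now show that it captures the start used in [2].

**Proposition 2**

Fix any $K_1,K_2>0$, and apply (4), (6) to (3) with $p(0)=p_r(0)$ and $\dot p(0)=0$. There is $\Omega_0>0$ with the following property.

If $0<\Omega<\Omega_0$, then for every $R$, the error $|E|+|\dot E|$ grows at least like $e^{\mu\Omega t}$. Here $\mu\to\sqrt3$ as $\Omega\to0$.

**Proof**

As $\Omega\to0$, we have $k_2S(\zeta)\to\zeta^2$ locally uniformly. The argument of $(\mu+i)^2$ decreases strictly through $\pi/3$ at $\mu=\sqrt3$. Hence Lemma 1 applies with some $\mu\to\sqrt3$, and the coefficients of $W$ converge to those of

$$W^0=\left(v+2e^{i\pi/6}\xi\right)_1-\tfrac13.\tag{23}$$

It suffices to find one time at which $W>0$.

1° The initial push

Put $\eta=\xi/\Omega$ and use the original time $t$. Equations (7), (8) become

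$$\dot\eta=v-i\Omega\eta,\qquad \dot v=-i\Omega v+\sum_{j=1}^2\max(-K_1v_j-K_2\eta_j,\,-\Omega a)\,d_j.\tag{24}$$

The initial state is $\eta=0$, $(v_1,v_2)=(-1,1)$. At $\Omega=0$, the two coordinates decouple, and $\eta_2=t$, $v_2=1$.

The first command $c=-K_1v_1-K_2\eta_1$ starts positive. It must reach zero. Otherwise, $(\eta_1,v_1)$ would follow a stable linear system, and $v_1$ would increase to $0$ from below. Then $\eta_1$ would decrease forever from $0$, contradicting $\eta_1\to0$.

At the first zero $t_0$, we have $\dot c=-K_2v_1\le0$. Also $v_1(t_0)\ne0$, since a nonzero solution of the linear system cannot reach the origin. So $r:=v_1(t_0)>0$. Afterwards, $c=-K_2r(t-t_0)<0$ and $v_1=r$.

Fix $t_1>t_0$ with $\eta_1(t_1)>0$, and let $\tau_1=\Omega t_1$. Continuous dependence in (24) gives, as $\Omega\to0$,

$$\xi(\tau_1)\to0,\qquad (v_1,v_2)(\tau_1)\to(r,1),\qquad \xi_1(\tau_1)>0,\quad\xi_2(\tau_1)>0.\tag{25}$$

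2° The limiting coasting motion

Let $J=1+r>1$. With zero thrust, $w=-1$. The solution with $\xi(0)=0$, $v(0)=rd_1+d_2$ is then

$$\xi^0=1+(J\tau d_1-1)e^{-i\tau},\qquad v^0=i+Jd_1e^{-i\tau}.$$

For $0<\tau\le\pi/3$, Equation (2) gives

$$\begin{aligned}
\tfrac{\sqrt3}{2}\xi_1^0&=\tfrac12-\sin\left(\tfrac\pi6+\tau\right)+J\tau\sin\left(\tfrac\pi3+\tau\right)\ \ge\ \tfrac{\sqrt3}{2}(J-1)\tau,\\
\tfrac{\sqrt3}{2}\xi_2^0&=D(\tau)\sin\tau,\qquad D(\tau)=\tfrac{\sqrt3}{2}+\tfrac12\tan\tfrac\tau2-J\tau,\\
\tfrac{\sqrt3}{2}W^0&=J\left[\sin\left(\tfrac\pi3+\tau\right)+2\tau\sin\left(\tfrac\pi6+\tau\right)\right]-2\sin\tau-\tfrac{2}{\sqrt3}.
\end{aligned}$$

The function $D$ decreases on this interval. Choose $\tau_*$ as follows.

a. When $1<J\le1.05$, take $\tau_*=\pi/3$. Then $D>0.05$ and $\frac{\sqrt3}{2}W^0>0.07$.

b. When $1.05<J\le4/3$, take $\tau_*=\pi/4$. Then $D>0.02$ and $\frac{\sqrt3}{2}W^0>0.03$.

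c. When $J>4/3$, take a small $\tau_*>0$. This suffices because $D(0)>0$ and $W^0(0)=J-4/3>0$.

In every case, $\xi_1^0,\xi_2^0>0$ on $(0,\tau_*]$ and $W^0(\tau_*)>0$.

3° The actual vehicle coasts until $\tau_*$

Continue the actual state at $\tau_1$ with zero thrust. By (25), this motion differs from $(\xi^0,v^0)$ by $o(1)$ in $C^1[\tau_1,\tau_*]$. It solves the closed loop provided that

$$k_1v_j+k_2\xi_j>a,\qquad j=1,2.\tag{26}$$

Choose $\delta\in(0,\tau_*)$ such that $v_j^0$ and $(\xi_j^0)'$ are positive on $[0,\delta]$. For small $\Omega$, each $\xi_j$ increases from a positive value on $[\tau_1,\delta]$, and $v_j$ has a positive lower bound there. So (26) holds on this interval, because $k_1\to\infty$.

On $[\delta,\tau_*]$, each $\xi_j$ has a positive lower bound and $v_j$ is bounded. So (26) holds there too, because $k_2/k_1\to\infty$.

Therefore $W(\tau_*)\to W^0(\tau_*)>0$, and Lemma 1 finishes the proof. ∎

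## 8. Other Linear Controllers and Other References

We keep the clipping (4) and replace (6). Let $\ddot p_d-\ddot p_r$ be the output of a finite-dimensional linear time-invariant system with inputs $E,\dot E\in\mathbf R^2$. Its state equation may also be driven by $Q$, which allows linear anti-windup. The closed loop has the form

$$\dot{\mathbf z}=\mathcal A\mathbf z+\mathcal BQ,\qquad \ddot E=\mathcal C\mathbf z+Q,\tag{27}$$

where $\mathbf z$ contains $E$, $\dot E$ and the controller state. We call the controller stabilizing if $\mathcal A$ is Hurwitz.

Let $G(s)$ be the transfer matrix from $Q$ to $E$, and put

$$\mathcal S(s)=s^2G(s)=I+\mathcal C(sI-\mathcal A)^{-1}\mathcal B.$$

We call $G(0)$ the static compliance. For a PD controller, it is the inverse of the proportional gain matrix.

A feasible closed reference is given by $p_r=\Gamma(\Omega t)$ and $e^{i\Lambda}=N(\Omega t)$. Here $\Gamma$ is nonconstant and $C^2$, $N$ is continuous, and both are $2\pi$-periodic. We require $\Gamma''(\tau)$ to lie in the thrust cone with axis $N(\tau)$.

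**Proposition 3**

Fix a stabilizing linear controller. In each case below, $|\mathbf z|$ grows exponentially from an open half-space of initial states.

(a) $G(0)+G(0)^T$ is positive definite, the reference is any fixed feasible closed reference, and $\Omega$ is small enough.

(b) $G(s)$ is a scalar multiple of the identity, the reference is (3), and $\Omega$ is small enough. This includes equal PID controllers on both axes.

(c) The controller is the PD controller of [1], with derivative and proportional gains $(12,6)$ on the $X$-axis and $(9,18)$ on the $Y$-axis. The reference is (3), and $0<\Omega\le\sqrt6$.

**Lemma 6 (Periodic Escape Function)**

Let $\psi(t)=\sum_n\psi_ne^{in\Omega t}$ be an $\mathbf R^2$-valued trigonometric polynomial. For $\lambda>0$, put

$$\chi(t)=\sum_n\mathcal S(\lambda-in\Omega)^T\psi_ne^{in\Omega t}.\tag{28}$$

If $\ddot p_r$ is bounded, and $\psi(t)$ and $-\chi(t)$ lie in the interior of $C^*(t)$ for all $t$, then $|\mathbf z|$ grows at least like $e^{\lambda t}$ from an open half-space of initial states.

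**Proof**

Let $\ell$ be the periodic solution of $\lambda\ell-\dot\ell-\mathcal A^T\ell=\mathcal C^T\psi$. Then $\chi=\psi+\mathcal B^T\ell$. For $W=-\ell\cdot\mathbf z$, Equations (5) and (27) give

$$\dot W=\lambda W+\psi\cdot\ddot p-\chi\cdot Q-\psi\cdot\ddot p_r\ \ge\ \lambda W-c_0,\qquad c_0=\sup|\psi\cdot\ddot p_r|.$$

So $W$ grows at least like $e^{\lambda t}$ once it exceeds $c_0/\lambda$.

It remains to show that $\ell(0)\ne0$. Since $\chi\ne\psi$, the vector $\mathcal B^T\ell=\chi-\psi$ is nonzero at every time. ∎

**Proof of Proposition 3**

1° Case (a)

Use the time $\tau$, and write $G_0=G(0)$. The cones $C(\tau)$ have no common nonzero vector $d$. Indeed, such a vector would satisfy $d\cdot\Gamma''\ge|d||\Gamma''|/2$. Integration over a period would force $\Gamma$ to be constant.

We claim that some trigonometric polynomial $\psi$ satisfies

$$\psi(\tau)\in\operatorname{int}C^*(\tau),\qquad -G_0^T\psi''(\tau)\in\operatorname{int}C^*(\tau)\qquad\text{for all }\tau.\tag{29}$$

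Suppose not. In the space of pairs of continuous periodic functions, consider the open convex cone of pairs with values in $\operatorname{int}C^*(\tau)$. It is disjoint from the subspace of pairs $(\psi,-G_0^T\psi'')$.

The Hahn–Banach and Riesz theorems give periodic vector measures $F,q$, not both zero, with $F=G_0q''$ in the sense of distributions. Each of them is a combination of $Nd_1$ and $Nd_2$ with nonnegative measures as coefficients.

Since $G_0$ is invertible, $q''$ is a measure. Thus $q$ is a Lipschitz function with $q(\tau)\in C(\tau)$, and $q'$ has bounded variation. Two vectors of $C(\tau)$ have a nonnegative inner product. Therefore,

$$0\le\int q\cdot dF=-\int_0^{2\pi}q'\cdot G_0q'\,d\tau.$$

So $q$ is constant and lies in all the cones. This gives $q=0$ and $F=0$, a contradiction. The claim follows.

Now use $\psi(\Omega t)$ and $\lambda=\mu\Omega$ in (28). Uniformly in time,

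$$\chi=\Omega^2G_0^T\left(\psi''-2\mu\psi'+\mu^2\psi\right)+O(\Omega^3).$$

Choose $\mu>0$ small, and then $\Omega$ small. By (29), Lemma 6 applies.

2° Case (b)

Regard $\mathcal S$ as a scalar, and take $\psi=e^{i(\Omega t+\delta)}$ in complex notation. Then $\chi=\overline{\mathcal S(\lambda+i\Omega)}\,\psi$. A suitable $\delta\in(-\pi/3,\pi/3)$ exists whenever the principal argument satisfies $|\arg\mathcal S(\lambda+i\Omega)|>\pi/3$.

Near zero, $\mathcal S(s)=cs^n(1+O(s))$ with $c\ne0$ and $n\ge2$. For $\lambda=\mu\Omega$ and $\Omega\to0$, the argument tends to $\arg c+n\arg(\mu+i)$ modulo $2\pi$. As $\mu$ ranges over $(0,\infty)$, this sweeps an interval of length at least $\pi$. Such an interval is not contained in $[-\pi/3,\pi/3]+2\pi\mathbf Z$. Hence some fixed $\mu$ works for all small $\Omega$.

3° Case (c)

Here $\mathcal S(i\Omega)=\operatorname{diag}(-\Omega^2/D_X,-\Omega^2/D_Y)$, where

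$$D_X=6-\Omega^2+12i\Omega,\qquad D_Y=18-\Omega^2+9i\Omega.$$

Let $S_m$ and $S_d$ be half the sum and half the difference of the diagonal entries. For $\Omega^2\le6$, the angle $\vartheta=\arg(-\bar S_m)$ lies in $(0,\pi/2)$. Moreover,

$$\frac{|S_d|^2}{|S_m|^2}=\frac{144+9\Omega^2}{576+345\Omega^2+4\Omega^4}<\frac14.$$

Take $\psi=e^{i(\Omega t-2\vartheta/3)}$, which lies in the interior of $C^*(t)$. At $\lambda=0$, Equation (28) gives $\chi=\bar S_m\psi+S_d\bar\psi$. The angle between $-\chi$ and the axis $e^{i\Omega t}$ is less than $\vartheta/3+\pi/6<\pi/3$. This persists for small $\lambda>0$, and Lemma 6 applies. ∎

## 9. Conclusions and Discussions

The two extensions proposed in [1] restrict each other. With equal PD gains and real nominal poles, the circular reference is tracked from every initial state exactly when $K_2+K_1\Omega/\sqrt3\le\Omega^2$. No equal-gain PD design that keeps all errors bounded has a nominal decay rate above $\Omega/\sqrt3$.

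Slow circles are thus the difficult ones. Lemma 1 gives the reason: divergent trajectories appear when the phase of the sensitivity function at the gait frequency exceeds the angle between the two propellers. For a PD loop, this phase approaches $\pi$ at low frequency.

These results do not contradict [1], whose reference is a straight line. They are also consistent with the convergent simulation in [2], since the loop is locally stable for all positive gains and Proposition 2 concerns small $\Omega$ only. Proposition 3(c) does show that the gains of [1] are not globally stabilizing on the circle of [2], where $\Omega=1$.

Two questions remain open here. For complex nominal poles, (9) is necessary but not always sufficient (Remark 1), and we have not determined the exact region. For unequal gains on the two axes, we have proved only instability results.

## References

[1] Z. Shen, Y. Ma, T. Tsuchiya. Stability analysis of a feedback-linearization-based controller with saturation: a tilt vehicle with the penguin-inspired gait plan. arXiv:2111.14456, 2021.

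[2] Z. Shen, T. Tsuchiya. State drift and gait plan in feedback linearization control of a tilt vehicle. arXiv:2111.04307, 2021.

[3] Z. Shen. *Advanced Feedback Linearization Control for Tiltrotor UAVs: Gait Plan, Controller Design, and Stability Analysis.* Doctoral thesis, The University of Tokyo, arXiv:2311.06725, 2023.

[4] H. J. Sussmann, Y. Yang. On the stabilizability of multiple integrators by means of bounded feedback controls. *IEEE Conference on Decision and Control*, 1991.

[5] A. T. Fuller. In-the-large stability of relay and saturating control systems with linear controllers. *International Journal of Control* 10, 1969.

[6] Y. Chitour. Stabilisation of the complex double integrator by means of a saturated linear feedback. arXiv:2104.06302, 2021.

[7] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters* 28, 1996.

[8] Y. Ebihara, H. Waki, V. Magron, N. H. A. Mai, D. Peaucelle, S. Tarbouriech. Stability analysis of recurrent neural networks by IQC with copositive multipliers. arXiv:2202.04592, 2022.

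[9] C. R. Richardson, M. C. Turner, S. R. Gunn. Strengthened circle and Popov criteria for the stability analysis of feedback systems with ReLU neural networks. *IEEE Control Systems Letters*, 2023.

[10] R. F. Brammer. Controllability in linear autonomous systems with positive controllers. *SIAM Journal on Control* 10, 1972.
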